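# Preference-Based Decision Making with Many Objectives: The Minimax Exponent Saturates in the Dimension of the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy pairwise comparisons are needed to select an $\varepsilon$-optimal policy when the number of objectives is unrestricted and only the geometry of the Pareto front is controlled. For an $m$-dimensional front of bounded curvature, the minimax number is
$$\tilde\Theta\big(\varepsilon^{-\min\{(m+3)/2,\;4\}}\big).$$
The exponent grows until dimension five and then stops. The $\varepsilon^{-4}$ upper bound is also polynomial in $m$. More generally, we give the exact exponent as a function of dimension, smoothness and separation. Any smoothness beyond Lipschitz makes it saturate, whereas nonsmooth fronts require $\tilde\Theta(\varepsilon^{-(m+1)})$ comparisons. Recovering the utility on a curved front can require $\Omega(\varepsilon^{-2-m/2})$ comparisons, so deciding is strictly cheaper in every dimension. The upper bound rests on a fixed-point property of Pareto fronts. The lower bound hides a negatively curved space inside a nearly flat front.

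## 1 Introduction

A user of a multi-objective reinforcement learning (MO-RL) system can often compare two policies without being able to assign weights to the objectives. The number $d$ of objectives may be very large, for example one per scenario, stakeholder or evaluation criterion. Estimating the weights takes $\mathrm{poly}(d)/\varepsilon^2$ comparisons, which is then prohibitive.

Cherukuri and Lala [8] proposed that the cost of *deciding* should instead depend on the dimension $m$, curvature and separation of the Pareto front, and should be lower than the cost of reward recovery. They stated the rate $\Theta(\varepsilon^{-m})$. That rate is incorrect. The last step of their lower bound identifies a quantity of order $\varepsilon^{-2}\log(1/\varepsilon)$ with one of order $\varepsilon^{-m}$, and Theorem 4.6 below beats the claimed bound for all $m\ge4$. Their question remains: what is the minimax cost, uniformly in $d$?

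We answer it. For smoothness $b$ and separation exponent $\beta$, the cost is $\tilde\Theta(\varepsilon^{-E})$, where
$$E=2+\Big(1-\frac b\beta\Big)\min\Big\{\frac{m-1}{b},\ \frac{2}{b-1}\Big\}.\tag{1}$$
Bounded curvature is the case $b=2$, and $\beta=\infty$ means that no separation is assumed.

**Positioning within Literature.** Existing methods avoid dependence on $d$ in two ways. Treating the utility as a generic smooth function on the front costs $\varepsilon^{-2-m/b}$. Convex bandit methods cost $\mathrm{poly}(m)/\varepsilon^2$, but need $m$ coordinates in which all objectives are concave. We use only the convexity of the set of value vectors, which randomized policies provide automatically. The resulting rate is different from both.

**Contributions**

1. We prove the lower bound in (1), allowing adaptive queries of arbitrary policies, including dominated ones.
2. We give a matching algorithm. Under bounded curvature $\kappa$ and constant noise, it uses $\tilde O(m^9\kappa^2\varepsilon^{-4})$ comparisons, with no dependence on $d$.
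3. We prove a gap between decision making and utility recovery whose exponent is unbounded in $m$.

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Shao et al. [20] elicit linear preferences in a known MDP using a number of comparisons quasilinear in $d$, under a threshold feedback model. For stochastic linear bandits on a finite set $\mathcal X$, Maiti, Xu and Jamieson [15] find an $\varepsilon$-optimal arm with $\tilde O(d\log|\mathcal X|/\varepsilon^2)$ samples. They also show that geometry can make adaptivity polynomially useful. A curved front can span $\mathbb R^d$ even when $m=1$, so bounds in terms of the linear span do not answer our question.

### 2.2 Multi-objective Optimization and MORL

Peleg [17] proved that a compact Pareto front of a closed convex set is a retract of a compact convex set. Lemma A.2 is in this tradition. The objectives restricted to such a front form a concavelike family in the sense of Fan [11]. Wegel et al. [22] use coverings of curved Pareto fronts in a different statistical problem.

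### 2.3 Minimax and Regret-based Frameworks

The exponent $2+m/b$ for noisy optimization of smooth functions, and its refinements, are treated in [16, 21]. Convex bandits are treated in [1, 7], and losses with a hidden convex parametrization in [5].

We borrow several ideas:

- importance-weighted exponential weights [3], and barycentric spanners [4];
- querying at a fixed point determined by the current weights, as in the kernel method of Bubeck, Eldan and Lee [7] (see also the Riemannian centerpoints of [19]);
- searching a separator instead of the whole domain [14];
- the bias–variance tradeoff of gradient estimation [18];
- negative curvature as a source of lower bounds [9, 13].

### 2.4 Distinctions from Reward-learning Paradigms

Ge, Juba and Vorobeychik [12] compare estimating a linear utility with predicting comparisons. We compare estimating it with selecting a policy, allowing active queries in both tasks.

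## 3 Problem Setup

**Notation.** We write $v\succeq v'$ for coordinatewise domination, $B(x,r)$ for a closed ball, and $|\cdot|$ for Euclidean length. The norm $\|\cdot\|$ on $\mathbb R^d$ is the sup norm, which is the largest utility difference over weights in the simplex. Its dual is $\|\cdot\|_*$. The upper bounds hold verbatim for every $\ell_q$ norm, including the Euclidean one.

### Multi-Objective MDP

Each policy of a known discounted MDP with rewards in $\mathbb R^d$ has a value vector. For a finite MDP, the set $\mathcal V$ of these vectors is a linear image of the occupancy polytope [2]. We allow any compact convex $\mathcal V\subset\mathbb R^d$. Every such set is the value set of a one-state MDP with compact action space. We identify policies with their value vectors.

### Pareto Front Geometry

The front is $\mathcal P=\{v\in\mathcal V:\ v'\in\mathcal V,\ v'\succeq v\Rightarrow v'=v\}$. The unknown utility is $u(v)=\langle w^*,v\rangle$, where $w^*$ belongs to a known set $\mathcal W\subseteq\{w\succeq0:\|w\|_*\le1\}$. It has a maximizer $v^*\in\mathcal P$.

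### Preference Oracle

A query $(v,v')\in\mathcal V^2$ returns an independent bit that equals $1$ with the Bradley–Terry probability [6]
$$\big(1+e^{-2\alpha(u(v)-u(v'))}\big)^{-1}.$$

### Regret and Sample Complexity

The regret of $v$ is $\mathrm{reg}(v)=u(v^*)-u(v)$. Let $T(\varepsilon;\mathcal V,\mathcal W)$ be the least query budget with which some algorithm has expected regret at most $\varepsilon$ for every $w^*\in\mathcal W$.

## 4 Minimax Regret Framework

Fix an integer $m\ge1$ and known constants $A\ge3$, $b\ge1$, $\kappa\ge1$, $\mu\in(0,1]$ and $\beta\in[\max\{b,2\},\infty]$. Let $D=\binom{m+\lceil b\rceil-1}{m}-1$, the number of nonconstant monomials of degree less than $b$ in $m$ variables.

**Assumption 4.1 (Front Geometry).** *$\mathcal P$ is compact and has diameter at most $1$. Moreover:*

*(i) Dimension: for $x\in\mathcal P$ and $0<r\le R$, the set $\mathcal P\cap B(x,R)$ is covered by at most $(AR/r)^m$ balls of radius $r$ centered in $\mathcal P$.*

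*(ii) Smoothness: each $v\in\mathcal P$ has a subspace $T_v$ of dimension at most $D$ such that*
$$\operatorname{dist}(v'-v,T_v)\le\kappa\|v'-v\|^b\qquad\text{for all }v'\in\mathcal P.$$

For $b=2$ we have $D=m$, and (ii) is the tangent-plane inequality used in [8]. For $b=1$ it is vacuous.

**Assumption 4.2 (Oracle Noise).** *The parameter $\alpha$ is known and $0<\alpha\le1$.*

**Assumption 4.3 (Separation).** *If $\beta<\infty$, then $\mathrm{reg}(v)\ge\mu\|v-v^*\|^\beta$ for all $w^*\in\mathcal W$ and $v\in\mathcal P$. If $\beta=\infty$, nothing is assumed.*

### Geometric Parameters

For $0<\varepsilon\le1$, set
$$\rho=\min\{1,(\varepsilon/\mu)^{1/\beta}\},\qquad \Lambda=\frac{\kappa\rho^b}{\varepsilon},\qquad \chi=\min\Big\{\frac{m-1}b,\frac2{b-1}\Big\},$$
with $\rho=1$ if $\beta=\infty$ and $2/0=\infty$. All $\varepsilon$-optimal points of the front lie within $\rho$ of $v^*$. Since $\rho^b\ge\varepsilon$, we have $\Lambda\ge\kappa$.

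### Minimax Regret and Sample Complexity

Let $T(\varepsilon)$ be the supremum of $T(\varepsilon;\mathcal V,\mathcal W)$ over all $d$ and all instances satisfying these assumptions. Theorems 4.4 and 4.6 give
$$T(\varepsilon)=\tilde\Theta\big(\Lambda^{\chi}/(\alpha\varepsilon)^2\big),$$
which is (1).

### Lower Bound: Information-Theoretic Hardness

**Theorem 4.4 (Minimax Lower Bound).** *There is $c>0$, independent of $\alpha$ and $\varepsilon$, such that for all sufficiently small $\varepsilon$,*
$$T(\varepsilon)\ge c\,\Lambda^\chi/(\alpha\varepsilon)^2 ,$$
*except that the bound is divided by $\ln(1/\varepsilon)$ when $(m-1)/b=2/(b-1)$. For $b=1$ the hard instance is a finite MDP. For $m\ge2$ and $1<b<\beta$, its front is a $C^\infty$ manifold with corners of dimension $m$.*

**Proof Sketch.**

1. *Hidden geometry.* We construct objectives that are concave along the geodesics of a negatively curved metric. Their image is then the Pareto front of its convex hull.
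2. *Flattening.* We give $m$ objectives a large scale and the others a small one. This makes the front nearly flat.
3. *Information.* Each small objective has its own ridge, and every query is uninformative about most ridges.

The full proof is in Appendix A.1.

### Upper Bound: Balanced Ascent Algorithm

Put $\varepsilon_0=\varepsilon/8$ and $J=1+\lceil\log_2(1/\varepsilon_0)\rceil$. The algorithm has two modes.

| Mode | Step $\tau$ | Number of cells $k$ | $K$ |
|---|---|---|---|
| Sphere | $1/5$ | $\lfloor4A^mh^{1-m}\rfloor+1$ | $(8A)^m$ |
| Local (for $b>1$) | $h$ | $1$ | $D$ |

In each mode, $\sigma$ and $h>0$ are defined by
$$\sigma=\frac{\tau}{8JK}=128(D+1)\Lambda(10h)^b.\tag{2}$$
In local mode this says $(10h)^{b-1}=1/(10240JD(D+1)\Lambda)$, so $(D+1)\kappa h^{b-1}\le\frac12$. In both modes $h\le\frac1{10}$.

The key step finds a policy $x$ from which we can move toward all candidates $y$ so that the moves gain nothing on average, yet make definite progress.

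**Proposition 4.5 (Balanced Ascent).** *Let $\nu$ be a distribution on a finite set $Y\subset\mathcal P$. In either mode there are $x\in\mathcal P$, $R\in[0,1]$ and a finitely supported random family $(z_y,t_y)_{y\in Y}$ in $\mathcal P\times[0,1]$, none depending on $w^*$, such that:*

*(a) $u(z_y)-u(x)\ge t_y\,(u(y)-u(x)-\varepsilon_0)$, and $\|y-x\|\ge R/5$ whenever $t_y>0$;*

*(b) $\mathbb E\sum_y\nu(y)z_y\preceq x$;*

*(c) $\mathbb E\sum_y\nu(y)t_y\ge\sigma$;*

*(d) in every realization, the $z_y$ lie in $k$ balls of radius $hR$ centered in $\mathcal P$.*

**Algorithm 1: Balanced Ascent.** The estimator and the constants $n,n',L,\eta$ are specified in Appendix A.3.

1. Take an $\varepsilon_0$-net $Y\subset\mathcal P$ with $|Y|\le(A/\varepsilon_0)^m$. Let $\nu_1$ be uniform on $Y$.
2. For $j=1,\dots,n$:
   - Apply Proposition 4.5 to $\nu_j$ to obtain $x_j$ and $R_j$, and draw $(z_y,t_y)_y$.
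   - Using $L$ comparisons of one random pair, form estimates $\hat g_j(y)$ of all the gains
   $$g_j(y)=\frac{u(z_y)-u(x_j)}{\omega_j}-\varepsilon_0t_y,\qquad \omega_j=\max\Big\{1,\Big(\frac{R_j}{10\rho}\Big)^b\Big\}.$$
   - Set $\nu_{j+1}(y)\propto\nu_j(y)e^{\eta\hat g_j(y)}$.
3. Sample $n'$ of the $x_j$, compare each repeatedly with $x_1$, and return the empirically best.

**Theorem 4.6 (Matching Upper Bound).** *Under Assumptions 4.1–4.3, Algorithm 1 returns a point of $\mathcal P$ with regret at most $7\varepsilon/8$, with probability at least $1-\delta$. It uses*
$$\tilde O\left(\frac{C_{m,A,b}\,\Lambda^{(m-1)/b}}{\alpha^2\varepsilon^2}\right)\ \text{queries in sphere mode},\qquad \tilde O\left(\frac{mD^4\,(D^2\Lambda)^{2/(b-1)}}{\alpha^2\varepsilon^2}\right)\ \text{in local mode}.$$
*For fixed $b$, the notation hides factors polylogarithmic in $m,A,\kappa,1/\varepsilon$ and $1/\delta$. Taking $\delta=\varepsilon/8$ gives expected regret at most $\varepsilon$.*

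**Proof Sketch.**

- **Drift.** By (b) and (c), the average candidate has gain at most $-\sigma\varepsilon_0$.
- **Survival.** By (a), a candidate next to $v^*$ has nonnegative gain unless $x_j$ is already near-optimal.
- **Counting.** That candidate's weight cannot exceed one, so many $x_j$ are near-optimal.

The full proofs are in Appendices A.2 and A.3.

**Discussion.** The two terms of $\chi$ correspond to the two modes. One can search an $(m-1)$-dimensional sphere, where the signal is strong, or estimate a derivative, where it is weak. Theorem 4.4 shows that no other strategy improves the exponent.

| Approach | Additional structure | Sample complexity |
|---|---|---|
| Linear estimation [15] | Few objectives | $\tilde O(dm\,\varepsilon^{-2})$ |
| Convex bandits [1, 7] | Concave parametrization | $\tilde O(\mathrm{poly}(m)\,\varepsilon^{-2})$ |
| Smooth optimization [16, 21] | None | $\tilde O(\varepsilon^{-2-m/2})$ |
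| **This paper** | **None** | $\tilde\Theta(\varepsilon^{-\min\{(m+3)/2,4\}})$ |

Table 1: Rates under bounded curvature without separation. The cited results are stated for noisy values.

## 5 Theoretical Illustration: Fronts of Bounded Curvature

### Example Setup

Take $b=2$ and $\beta=\infty$. The hard front has coordinates $1\le s\le S\asymp1/\varepsilon$ and $\theta\in\mathbb R^{m-1}$. Its possible utilities are, up to a constant factor,
$$u_a(s,\theta)=\varepsilon^2\left(\frac{s}{1+s|\theta-a|^2}-\frac45s\right).$$
Each rises along the ridge $\theta=a$. At $s=S$ there are about $\varepsilon^{-(m-1)/2}$ separate ridges of height about $\varepsilon$, and testing them costs $\varepsilon^{-(m+3)/2}$. Near $s=1$ the ridges merge. The signal there is of order $\varepsilon^2$, and reading it costs $\varepsilon^{-4}$.

**Proposition 5.1 (Cost of Recovery).** *Let $b=2$ and $\beta=\infty$. For all small $\varepsilon$ there is an instance on which estimating all differences $u(v)-u(v')$, $v,v'\in\mathcal P$, to within $\varepsilon$ with probability $3/4$ requires $c_m\alpha^{-2}\varepsilon^{-2-m/2}$ queries.*

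### Conclusion

Without separation, the exponents of $1/\varepsilon$ are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 20 |
|---|---|---|---|---|---|---|---|
| Decision, curved front | 2 | 2.5 | 3 | 3.5 | 4 | 4 | 4 |
| Recovery, curved front (lower bound) | 2.5 | 3 | 3.5 | 4 | 4.5 | 5 | 12 |
| Decision, nonsmooth front | 2 | 3 | 4 | 5 | 6 | 7 | 21 |

## 6 Discussion

The geometry of the front does control the cost of deciding, as [8] proposed, but each parameter plays a different role from the one suggested there. Dimension raises the exponent only up to $m=1+2b/(b-1)$. Smoothness determines whether there is a curse of dimensionality at all. Separation multiplies the excess over the parametric exponent $2$ by $1-b/\beta$. On curved fronts, utility recovery suffers from the curse of dimensionality and policy selection does not.

# Technical Appendix

## A Proofs

Symbols introduced in a subsection are local to it.

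### A.1 Proof of Theorem 4.4

**Lemma A.1.** *Let $u_0$ and $u_a=u_0+\delta_a$, for $a$ in a finite set $\mathcal G$, be linear functions with $|\mathcal G|^{-1}\sum_a\delta_a(v)^2\le\Sigma$ on $\mathcal V$. Suppose every output is acceptable for at most half of the indices $a$. If an algorithm's output is acceptable with probability at least $3/4$ under every $u_a$, then its budget is at least $1/(16\alpha^2\Sigma)$.*

*Proof.* Bernoulli laws with logits $x,x'$ have KL divergence at most $(x-x')^2/8$. So a query $(v,v')$ contributes at most $\alpha^2(\delta_a(v)^2+\delta_a(v')^2)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. By the chain rule, the average divergence after $T$ queries is at most $2T\alpha^2\Sigma$. Pinsker's and Jensen's inequalities give $\frac34\le\frac12+\sqrt{T\alpha^2\Sigma}$. □

Here an output is acceptable if its regret is at most $4\varepsilon$. By Markov's inequality, the lemma applies to every algorithm with expected regret at most $\varepsilon$. We use three observations.

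- By convexity, the bound $\Sigma$ need only be checked on a set whose convex hull is $\mathcal V$.
- If $\mathcal P$ is isometric to a subset of $\ell_\infty^m$, then Assumption 4.1(i) holds. Indeed, a ball of radius $R$ splits into $\lceil2R/r\rceil^m\le(3R/r)^m$ cubes of side at most $r$.
- If $\operatorname{diam}\mathcal P\le\rho$ and
$$\mathrm{reg}(v)\ge\varepsilon\|v-v^*\|^2/\rho^2\quad\text{on }\mathcal P,\tag{3}$$
then Assumption 4.3 holds, because $\mu\rho^\beta\le\varepsilon$ and $\beta\ge2$.

Throughout, $\varepsilon$ is sufficiently small.

#### Case 1: $m=1$ or $\beta=b$

Now $\Lambda^\chi$ is bounded. Let $\mathcal V=\mathcal P$ be the segment from $(9\varepsilon,0)$ to $(0,9\varepsilon)$, and let the two coordinates be the possible utilities. Regret equals distance to the optimum, and all assumptions hold. The two regrets sum to $9\varepsilon$, so no output is acceptable for both. Apply Lemma A.1 with $u_0=0$ and $\Sigma=81\varepsilon^2$.

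#### Case 2: $m\ge2$ and $b=1$

Let $h=80\varepsilon/\rho$ and $\mathcal G=h\mathbb Z^{m-1}\cap[0,1]^{m-1}$. Let $\mathcal V$ be the convex hull of $0$ and the points
$$v_a=\big(-\rho/4,\ -\rho a/4,\ 5\varepsilon(2e_a-\mathbf 1)\big)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{\mathcal G}.$$
This is the value set of a finite one-state MDP. Let $u_a$ be coordinate $a$ of the last block.

A point $\sum_{a'}\lambda_{a'}v_{a'}$ with total weight $\lambda\le1$ and largest weight $\lambda_a$ is dominated by $(2\lambda_a-\lambda)_+v_a$. The first coordinate and the last block show that distinct points of $\bigcup_a[0,v_a]$ are incomparable. Hence this union is $\mathcal P$.

Suppose $tv_a$ and $t'v_{a'}$, with $t\ge t'$ and $a\ne a'$, are at distance $r$ in the first $m$ coordinates. Then
$$th\le\|ta-t'a'\|+|t-t'|\le8r/\rho,$$
so their last blocks differ by at most $10\varepsilon t\le r$. For $a=a'$ the same conclusion follows from $5\varepsilon\le\rho/4$. Thus projection onto the first $m$ coordinates is an isometry on $\mathcal P$, and $\operatorname{diam}\mathcal P\le\rho/4$.

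Under $u_a$, the regret is $5\varepsilon(1-t)$ at $tv_a$ and at least $5\varepsilon$ on the other segments. This gives (3). Since $u_a+u_{a'}\le0$ for $a\ne a'$, an output is acceptable for at most one $a$.

Let $u_0$ be $20\varepsilon/\rho$ times the first coordinate. Then $\delta_a(v_{a'})=10\varepsilon\mathbf 1\{a=a'\}$. So we may take $\Sigma=100\varepsilon^2h^{m-1}$, and Lemma A.1 gives the claim.

#### Case 3: $m\ge2$ and $1<b<\beta$

Put $\gamma=1-1/b$ and $p=1/(2\gamma)$. Constants $c,C$ depend only on $m$ and $b$. On $\{(s,\theta):s>\frac12,\ \theta\in\mathbb R^{m-1}\}$, use the Riemannian metric
$$ds^2+\frac{5p}{1+\gamma}s^{2+2\gamma}|d\theta|^2 .$$
Its geodesics satisfy
$$\ddot s=5p\,s^{1+2\gamma}|\dot\theta|^2,\qquad\ddot\theta=-(2+2\gamma)\,\dot s\,\dot\theta/s.\tag{4}$$

**Step 1: the domain.** For a large $S$ chosen below, let
$$\phi=s^{-1-2\gamma}+(5p+5)|\theta|^2,\qquad X=\{\phi\le1,\ s\le S\}.$$
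The set $X$ is a compact manifold with corners and is convex in the Euclidean sense. On it, $s\ge1$ and $|\theta|\le1$. By (4), $s$ is convex along geodesics, and
$$\frac d{dt}\big(s^{2+2\gamma}\dot\phi\big)=(5p+5)(2s-1)s^{1+2\gamma}|\dot\theta|^2\ge0.$$
So on any geodesic segment, both $s$ and $\phi$ attain their maxima at endpoints. A geodesic with endpoints in $X$ therefore stays in $X$.

By compactness, two points of $X$ are joined by a path that is shortest among paths in $X$. Nearby points of this path are joined by a minimizing geodesic, which lies in $X$. Hence the path is itself a geodesic.

**Step 2: concave objectives.** For $1\le i<m$ and $a\in\mathbb R^{m-1}$, define
$$G_0=-s,\qquad G_i=s\theta_i+bs^{1/b}-3s,$$
$$\ell_a=s^{-2\gamma}+|\theta-a|^2,\qquad\psi_a=\ell_a^{-p},\qquad f_a=\psi_a-\tfrac45s.$$
We claim that all $G_i$ and $f_a$ are concave along geodesics in $X$. This is clear for $G_0$. For $i\ge1$,
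$$\ddot G_i=(\theta_i+s^{-\gamma}-3)\ddot s-2\gamma\dot s\dot\theta_i-\gamma s^{-1-\gamma}\dot s^2\le-\ddot s+\gamma s^{1+\gamma}\dot\theta_i^2\le0.$$

The map $(s,\theta-a)\mapsto(\lambda s,\lambda^{-\gamma}(\theta-a))$ preserves (4) and multiplies $f_a$ by $\lambda$. So it suffices to check $f_a$ at $s=1$. Write
$$x=\gamma\dot s,\quad y=\langle\theta-a,\dot\theta\rangle,\quad z=|\dot\theta|^2,\quad B=|\theta-a|^2 .$$
Then $\ell_a=1+B$, $\dot\ell_a=2(y-x)$ and $\ddot\ell_a=4(p+1)x^2-4(2p+1)xy-3z$. Consequently
$$\frac{\ell_a^{p+2}}p\ddot f_a=-4(p+1)Bx^2+4\big((2p+1)B-1\big)xy+4(p+1)y^2+(3\ell_a-4\ell_a^{p+2})z.$$
Since $y^2\le Bz$, the first two terms sum to at most
$$\frac{((2p+1)B-1)^2}{p+1}\,z\le\big(1+4(p+1)B^2\big)z.$$
Bernoulli's inequality gives $\ell_a^{p+2}\ge(1+B)(1+(p+1)B)$. Substituting these bounds, the whole expression is at most $-Bz\le0$.

**Step 3: the front.** Choose $c_0\in(0,1]$ with $(1+mc_0^2)^{-p-1}>\frac45$. Let
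$$\mathcal I=c_0S^{-\gamma}\mathbb Z^{m-1}\cap[-2,2]^{m-1},\qquad\mathcal G=\{a\in\mathcal I:(S,a)\in X\}.$$
We will take $c_1$ small in terms of $m,b$, and then $c_2$ small in terms of $m,b,c_1$. Define $S$ and $\lambda$ by $\lambda=c_2(\rho/S)^b$ and $\lambda S=40\varepsilon$. Then $S^{b-1}\asymp\Lambda\to\infty$. Set
$$F=\Big(\frac{c_1\rho}{S}(G_i)_{0\le i<m},\ \lambda(f_a)_{a\in\mathcal I}\Big),\qquad\mathcal V=\operatorname{conv}F(X).$$
The possible utilities are the coordinates $u_a$ with $a\in\mathcal G$.

By Steps 1 and 2, a mixture of two points of $F(X)$ is dominated by a point of $F(X)$. By induction, so is every point of $\mathcal V$.

Next, take a geodesic from one point of $X$ to another, with initial velocity $(\dot s,\dot\theta)\ne0$. If $\dot s>0$, then $\dot G_0<0$. Otherwise choose $a\in\mathcal I$ with $0<|\theta_i-a_i|\le c_0S^{-\gamma}$ and $(\theta_i-a_i)\dot\theta_i\ge0$ for all $i$. Then
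$$\dot f_a=\Big[(1+s^{2\gamma}|\theta-a|^2)^{-p-1}-\tfrac45\Big]\dot s-2p\,\ell_a^{-p-1}\langle\theta-a,\dot\theta\rangle<0.$$
By concavity, some objective is strictly smaller at the endpoint. So no point of $F(X)$ dominates another, and $\mathcal P=F(X)$.

**Step 4: dimension and smoothness.** Use coordinates $(s,\xi)$, where $\xi=s\theta+bs^{1/b}\mathbf 1$. In these coordinates $G$ is an invertible linear map, and
$$\psi_a=s\,\Psi\big(s^{-1/b}(\xi-as)\big),\qquad\Psi(w)=(1+|w-b\mathbf 1|^2)^{-p}.$$
Any finite composition of the operators $\partial_i$ and $w\cdot\nabla$ maps $\Psi$ to a bounded function. In the variables $(s,\xi-as)$, each differentiation lowers the power of $s$ by $1$ or by $1/b$. Since $a$ is bounded,
$$|\nabla^j\psi_a|\le Cs^{1-j/b}\qquad(s\ge1,\ \xi\in\mathbb R^{m-1},\ 0\le j\le\lceil b\rceil).\tag{5}$$

Take two points of $X$ whose $(s,\xi)$ coordinates differ by $\zeta$. Their images in the first block of $F$ are at distance $r\asymp c_1\rho|\zeta|/S$. By (5) and $b+1/b\ge2$, their second blocks differ by at most
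$$C\lambda S^\gamma|\zeta|\le Cc_2\rho|\zeta|/S\le r.$$
So $F$ is a smooth embedding, and projection onto the first block is an isometry on $\mathcal P$. Also $\operatorname{diam}\mathcal P\le Cc_1\rho\le\rho$.

Expand $\psi_a$ to degree $k=\lceil b\rceil-1\ge1$ at a point with first coordinate $s$. The remainder is at most $C|\zeta|^b$:

- If $|\zeta|\le s^{1/b}/2$, then (5) bounds it by $Cs^{1-(k+1)/b}|\zeta|^{k+1}\le C|\zeta|^b$.
- Otherwise, each Taylor term is at most $Cs^{1-j/b}|\zeta|^j\le C|\zeta|^b$. The function value at the other point is at most $s+|\zeta|\le C|\zeta|^b$.

The remaining parts of $F$ are linear. So the Taylor remainder of $F$ has norm at most $C\lambda|\zeta|^b\le Cc_2c_1^{-b}r^b\le r^b$. Assumption 4.1(ii) follows, with $T_v$ spanned by the $D$ partial derivatives of $F$ of orders $1,\dots,k$.

**Step 5: separation.** For $a\in\mathcal G$ we have $f_a(S,a)=S/5$, and on $X$,
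$$\frac S5-f_a=\frac{S-s}5+s\Big[1-(1+s^{2\gamma}|\theta-a|^2)^{-p}\Big]\ge c\big[S-s+s|\theta-a|^2\big].$$
The right side is at least $c\,\|G(s,\theta)-G(S,a)\|^2/S$. Thus the optimal utility is $8\varepsilon$, and $\mathrm{reg}(v)\ge c\,\varepsilon\|v-v^*\|^2/(c_1\rho)^2$. For small $c_1$ this gives (3).

**Step 6: information.** Let $u_0$ be the multiple of the first coordinate that equals $-\frac45\lambda s$ on $F(X)$. There,
$$0\le\delta_a=\lambda\psi_a\le40\varepsilon\,(1+S^{2\gamma}|\theta-a|^2)^{-p}.$$
For large $S$ we have $|\mathcal G|\ge cS^{\gamma(m-1)}$. Summing over lattice shells around $\theta$, we may take
$$\Sigma=C\varepsilon^2S^{-\gamma(m-1)}\sum_{1\le j\le CS^\gamma}j^{\,m-2-2/\gamma}.$$
This is $O(\varepsilon^2S^{-\min\{\gamma(m-1),2\}})=O(\varepsilon^2\Lambda^{-\chi})$, with an extra factor $\ln S$ when $\gamma(m-1)=2$.

Since $u_0\le0$, an output $v$ that is acceptable for $a$ has $\delta_a(v)\ge4\varepsilon$. The fraction of such $a$ is at most $\Sigma/(16\varepsilon^2)\le\frac12$. Lemma A.1 completes the proof. □

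### A.2 Proof of Proposition 4.5

**Lemma A.2.** *Let $\mathcal V$ be compact and convex, with compact front $\mathcal P$.*

*(i) For $x,y\in\mathcal P$ and $0\le r\le\|y-x\|$, there are $z\in\mathcal P$ and $t\in[0,1]$ with $\|z-x\|=r$ and $z\succeq x+t(y-x)$.*

*(ii) Let $\Gamma\subseteq\mathcal P\times\mathcal V$ be compact, with every fiber $\Gamma(x)$ nonempty. Then there are $x\in\mathcal P$ and $v\in\operatorname{conv}\Gamma(x)$ with $v\preceq x$.*

*Proof.* For $\zeta>0$ and $v\in\mathcal V$, let
$$\Pi_\zeta(v)=\arg\min_{z\in\mathcal V}\sum_ie^{(v_i-z_i)/\zeta}.$$
The objective is strictly convex and strictly decreasing in each $z_i$. So $\Pi_\zeta$ is a continuous map $\mathcal V\to\mathcal P$. Comparing with $z=v$ gives
$$\Pi_\zeta(v)\succeq v-\zeta\ln(d)\,\mathbf 1.\tag{6}$$
For $x\in\mathcal P$, every limit point of $\Pi_\zeta(x)$ as $\zeta\to0$ dominates $x$, and hence equals $x$.

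(i) The extreme values of $r$ are trivial. For other $r$ and small $\zeta$, the intermediate value theorem gives $t$ with $\|\Pi_\zeta(x+t(y-x))-x\|=r$. Pass to a convergent subsequence as $\zeta\to0$ and use (6).

(ii) By Carathéodory's theorem, $x\mapsto\operatorname{conv}\Gamma(x)$ has compact graph. So $v\mapsto\operatorname{conv}\Gamma(\Pi_\zeta(v))$ is a correspondence on $\mathcal V$ with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $v_\zeta$. Take a subsequential limit $(x,v)$ of $(\Pi_\zeta(v_\zeta),v_\zeta)$ and use (6). □

**Step 1: choosing a scale.** Let $Q(r)=\max_{x\in\mathcal P}\nu(B(x,r))$, so that $Q(1)=1$. The $J$ numbers
$$Q(2^{1-J})\quad\text{and}\quad Q(2^{-j})-Q(2^{-j-1}),\ \ 0\le j\le J-2,$$
sum to $1$. One of them is therefore at least $1/J$.

If it is the first, some $x\in\mathcal P$ has $\nu(B(x,\varepsilon_0))\ge1/J$. Take $R=0$, $z_y=x$ and $t_y=\mathbf 1\{\|y-x\|\le\varepsilon_0\}$. Then (a)–(d) hold.

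Otherwise there are $x_0\in\mathcal P$ and $R_0>0$ with $\nu(B(x_0,R_0))-Q(R_0/2)\ge1/J$. Define the continuous function
$$R(x)=\min\{1,R_0+\|x-x_0\|\}.$$
For every $x\in\mathcal P$, the set $B(x_0,R_0)\setminus B(x,R_0/2)$ has mass at least $1/J$. Each $y\in Y$ in this set satisfies
$$R(x)/5\le\|y-x\|\le R(x),\tag{7}$$
where the first inequality follows from $R(x)\le2R_0+\|y-x\|\le5\|y-x\|$.

**Step 2: balancing.** A *plan at $x$* consists of a set $S\subseteq Y$, a radius $r\in[\tau R(x)/2,\tau R(x)]$, pairs $(z_y,t_y)\in\mathcal P\times[0,1]$ and $k$ centers in $\mathcal P$, subject to the following conditions:

- $\nu(S)\ge1/J$, and (7) holds on $S$;
- $\|z_y-x\|=r$ and $z_y\succeq x+t_y(y-x)$ for $y\in S$;
- $(z_y,t_y)=(x,0)$ for $y\notin S$;
- every $z_y$ is within $hR(x)$ of a center.

A plan exists at every $x$. Since $\tau\le1/5$, Step 1 and Lemma A.2(i) supply the first three conditions for any admissible $r$. In local mode, the single center $x$ gives the fourth.

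In sphere mode, cover $\mathcal P\cap B(x,R(x)/5)$ by at most $(A/(5h))^m$ balls of radius $hR(x)$. For a uniformly random admissible $r$, each ball meets the sphere of radius $r$ about $x$ with probability at most $20h$. Some such sphere therefore meets at most $4A^mh^{1-m}$ balls. Use their centers together with $x$.

All the conditions are closed and $Y$ is finite, so the set of pairs consisting of $x$ and a plan at $x$ is compact. Apply Lemma A.2(ii) to
$$\Gamma(x)=\Big\{\sum_y\nu(y)z_y:\ \text{plans at }x\Big\}.$$
We obtain a single $x$ and a finite mixture of plans at $x$ satisfying (b). Put $R=R(x)$. Property (d) is part of the definition of a plan, and (a) follows from (7) and $w^*\succeq0$.

**Step 3: a few functionals measure every move.** Draw a plan from the mixture and, independently, $y\sim\nu$. Let $\Delta=z_y-x$. We claim there are at most $K$ fixed vectors $w_i$, with $\|w_i\|_*\le1$, such that always
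$$\|\Delta\|\le2\sum_i|\langle w_i,\Delta\rangle|.\tag{8}$$

In sphere mode, cover $\mathcal P\cap B(x,\tau R)$ by at most $(8A)^m$ balls $B(c_i,\tau R/8)$. Choose $w_i$ with $\langle w_i,c_i-x\rangle=\|c_i-x\|$. If $\Delta\ne0$ and $z_y$ lies in ball $i$, then
$$\langle w_i,\Delta\rangle\ge\|\Delta\|-\tau R/4\ge\|\Delta\|/2.$$

In local mode, take an Auerbach basis of $T_x$, that is, a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to $w_i$ by the Hahn–Banach theorem. Then $\|v\|\le\sum_i|\langle w_i,v\rangle|$ on $T_x$. Assumption 4.1(ii) gives
$$\|\Delta\|\le\sum_i|\langle w_i,\Delta\rangle|+(D+1)\kappa\|\Delta\|^b.$$
Since $\|\Delta\|\le h$, the last term is at most $\|\Delta\|/2$. This proves (8).

**Step 4: balance forces progress.** Write $\Delta=\Delta^+-\Delta^-$ coordinatewise. Property (b) says that $\mathbb E\Delta^+\preceq\mathbb E\Delta^-$. From $\Delta\succeq t_y(y-x)$ and (7), we get $\|\Delta^-\|\le t_yR$. Let $\bar w_i$ be the coordinatewise absolute value of $w_i$. Then
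$$\mathbb E|\langle w_i,\Delta\rangle|\le\langle\bar w_i,\mathbb E\Delta^++\mathbb E\Delta^-\rangle\le2\,\mathbb E\|\Delta^-\|\le2R\,\mathbb Et_y.$$
With probability at least $1/J$ we have $\|\Delta\|\ge\tau R/2$. So (8) gives
$$\frac{\tau R}{2J}\le\mathbb E\|\Delta\|\le4KR\,\mathbb Et_y,$$
which is (c). □

### A.3 Proof of Theorem 4.6

**Step 1: estimating one difference.** Let $L$ be the least positive integer with $5(8/9)^L\le\sigma\varepsilon_0/(16(D+1))$. Query a pair $v,v'\in\mathcal P$ exactly $L$ times, obtaining bits $O_1,\dots,O_L$ with mean $q$. Truncating the classical estimator of a log-probability [10], set
$$Z=\frac1{2\alpha}\sum_{l=1}^L\frac1l\Big(\prod_{i\le l}O_i-\prod_{i\le l}(1-O_i)\Big).$$
Then $|Z|\le B:=(1+\ln L)/\alpha$. We have
$$2\alpha(u(v)-u(v'))=\ln\frac q{1-q}=\sum_{l\ge1}\frac{q^l-(1-q)^l}l .$$
Here $q\in[1/9,8/9]$ and $|2q-1|\le\alpha$, so term $l$ has absolute value at most $\alpha(8/9)^{l-1}$. Hence $Z$ estimates $u(v)-u(v')$ with bias at most $5(8/9)^L$.

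**Step 2: estimating all gains.** In round $j$, assign each $z_y$ to one of the balls in (d). Consider a ball with center $c$. For each point $z$ assigned to it, choose $\phi(z)\in T_c$ within $\kappa(hR_j)^b$ of $z-c$. Among the vectors $\phi(z)$, choose a basis $\phi(a_1),\dots,\phi(a_{D'})$ of their span with maximal volume. By Cramer's rule, every $\phi(z)$ has coefficients $\lambda_i\in[-1,1]$ in this basis. Therefore
$$\Big|u(z)-u(x_j)-\big[u(c)-u(x_j)\big]-\sum_i\lambda_i\big[u(a_i)-u(c)\big]\Big|\le(D+1)\kappa(hR_j)^b.$$

List the pairs $(c,x_j)$ and $(a_i,c)$ over all balls, and pad the list to length $M=k(D+1)$. Each difference $u(z_y)-u(x_j)$ is thus approximated by a combination of the listed differences. Its coefficients $\lambda_{y,i}$ lie in $[-1,1]$, and at most $D+1$ are nonzero.

Draw $I$ uniformly from $\{1,\dots,M\}$, compute $Z$ for pair $I$, and put
$$\hat g_j(y)=M\lambda_{y,I}Z/\omega_j-\varepsilon_0t_y.$$
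By (2) and $R_j^b/\omega_j\le(10\rho)^b$, interpolation contributes bias at most $\sigma\varepsilon_0/16$. Step 1 contributes at most the same. So, conditionally on the past and the drawn family,
$$|\mathbb E\hat g_j(y)-g_j(y)|\le\frac{\sigma\varepsilon_0}8,\qquad\mathbb E\hat g_j(y)^2\le H:=4M(D+1)B^2,\qquad|\hat g_j(y)|\le2MB.\tag{9}$$

**Step 3: the drift.** Let $\mathbb E_j$ denote conditioning on rounds before $j$, which determine $x_j$ and $R_j$. By (b) and (c),
$$\mathbb E_j\sum_y\nu_j(y)g_j(y)\le-\sigma\varepsilon_0.\tag{10}$$
Fix $y^*\in Y$ within $\varepsilon_0$ of $v^*$, and let $\iota_j=\mathbf 1\{\mathrm{reg}(x_j)<3\varepsilon_0\}$. By (a),
$$g_j(y^*)\ge t_{y^*}\Big(\frac{\mathrm{reg}(x_j)-2\varepsilon_0}{\omega_j}-\varepsilon_0\Big)\ge-3\varepsilon_0\iota_j.\tag{11}$$
The last inequality is immediate if $\omega_j=1$ or $t_{y^*}=0$. Otherwise $R_j>10\rho$, which forces $\beta<\infty$ and $\mu\rho^\beta=\varepsilon$. Moreover $\|x_j-v^*\|\ge R_j/5-\varepsilon_0\ge R_j/10$. Assumption 4.3 then gives $\mathrm{reg}(x_j)\ge\varepsilon\omega_j=8\varepsilon_0\omega_j$, so the middle term of (11) is nonnegative.

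**Step 4: many rounds are near-optimal.** Set
$$\eta=\frac{\sigma\varepsilon_0}{16H},\qquad n=\Big\lceil\frac{4\ln(3|Y|/\delta)}{\eta\sigma\varepsilon_0}\Big\rceil .$$
Then $4\eta MB\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$, together with (9)–(11),
$$\begin{aligned}\mathbb E_j\frac{\nu_j(y^*)}{\nu_{j+1}(y^*)}&=\mathbb E_j\sum_y\nu_j(y)e^{\eta(\hat g_j(y)-\hat g_j(y^*))}\\&\le1+\eta\varepsilon_0\big(3\iota_j-\tfrac34\sigma\big)+4\eta^2H\\&\le e^{\eta\varepsilon_0(3\iota_j-\sigma/2)}.\end{aligned}$$
Therefore
$$\frac1{\nu_{j+1}(y^*)}\exp\Big(\eta\varepsilon_0\sum_{i\le j}(\sigma/2-3\iota_i)\Big)$$
is a nonnegative supermartingale starting at $|Y|$. By Markov's inequality, its final value is at most $3|Y|/\delta$ with probability at least $1-\delta/3$. Since $\nu_{n+1}(y^*)\le1$, on this event
$$\sum_{j\le n}\iota_j\ge n\sigma/12 .$$

**Step 5: selection.** Sample $n'=\lceil12\ln(3/\delta)/\sigma\rceil$ rounds independently and uniformly. Except with further probability $\delta/3$, one of them has $\iota_j=1$.

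For each sampled $x_j$, average $\lceil2B^2\varepsilon_0^{-2}\ln(6n'/\delta)\rceil$ fresh copies of $Z$ for the pair $(x_j,x_1)$. By Hoeffding's inequality and Step 1, all these estimates are accurate to $2\varepsilon_0$, except with probability $\delta/3$. The empirical best then has regret at most $3\varepsilon_0+4\varepsilon_0=7\varepsilon/8$.

**Step 6: counting queries.** Since $\ln|Y|\le m\ln(A/\varepsilon_0)$, the total number of queries is
$$\tilde O\Big(\frac{mk(D+1)^2}{\alpha^2\sigma^2\varepsilon^2}\Big).$$
In sphere mode, $1/\sigma=40J(8A)^m$ and $k\le C_{m,A,b}(J\Lambda)^{(m-1)/b}$. In local mode, $k=1$ and $1/\sigma=8JD/h=\tilde O\big(D(D^2\Lambda)^{1/(b-1)}\big)$. These give the two bounds. The statement about expected regret follows because $\mathrm{reg}\le1$ on $\mathcal P$. □

### A.4 Proof of Proposition 5.1

We use the standard bump construction of nonparametric estimation. Fix a smooth $\Phi$ supported in $(-\frac12,\frac12)^m$ with $0\le\Phi\le\Phi(0)=1$. Let $h=C\sqrt\varepsilon$ and $\mathcal G=h\mathbb Z^m\cap[0,1]^m$. For $\xi\in[0,1]^m$, put
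$$F(\xi)=\Big(\xi,\ -\xi,\ -c|\xi|^2,\ \big(-c|\xi|^2+3\varepsilon\,\Phi((\xi-a)/h)\big)_{a\in\mathcal G}\Big).$$
Choose $c$ small and then $C$ large, depending on $m$. Every coordinate is then concave, is $1$-Lipschitz in the sup norm, and has first-order Taylor remainder at most $\|\xi-\xi'\|^2$.

Let $\mathcal V=\operatorname{conv}F([0,1]^m)$. By concavity and the presence of the coordinates $(\xi,-\xi)$, its front is $F([0,1]^m)$. This front satisfies Assumption 4.1.

Let $u_0$ be the coordinate $-c|\xi|^2$, and let $u_a$ be coordinate $a$ of the last block. For $a\ne a'$, the utilities $u_a$ and $u_{a'}$ disagree by $6\varepsilon$ on the difference between $F(a)$ and $F(a')$. So an estimate is accurate for at most one $a$. The bumps have disjoint supports, so Lemma A.1 applies with $\Sigma=9\varepsilon^2h^m$. □

## Limitations

- **Computation.** We bound comparisons for a known value set. We do not claim that the balanced point can be computed efficiently.
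- **Normalization.** The upper bounds hold in every $\ell_q$ norm. Tightness is proved for the sup norm, with $d$ growing polynomially in $1/\varepsilon$. Some growth is necessary, since the exponent is $2$ for fixed $d$.
- **Weights.** We do not impose the Lipschitz-maximizer condition of [8]. The lower bounds use finite sets $\mathcal W$. For $\beta=\infty$ they also hold for the whole simplex.
- **Lower-order factors.** The exponent of $1/\varepsilon$ is exact. The logarithms and the dependence on $m$ have not been optimized.
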